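# A Rank Criterion for Kronecker Compressive Sensing with Arbitrary Sparsity Profiles

Claude

*Autonomous unpublished manuscript*

## Abstract

Kronecker compressive sensing acquires a multidimensional signal by applying a separate measurement matrix along each dimension. We determine its sharp threshold under weighted $\ell_1$ recovery when the factors are Gaussian, have polynomially comparable sizes, and have sampling ratios bounded away from zero. Coefficients are nonzero independently, with random signs and with known but otherwise arbitrary probabilities $\rho_i$. Let $\psi$ be the Donoho–Tanner curve. If, for every set $E$ of coefficients, $\sum_{i\in E}\psi(\rho_i)$ is below the rank of the corresponding columns by a fixed factor, then suitable bounded weights give exact and stable recovery with high probability. If the sum exceeds the rank by a fixed factor for a single set, then any bounded, signal-independent choice of weights fails with high probability. For probabilities that decrease along each dimension, the criterion becomes an explicit count. The proof rests on a second result: the rank of any set of columns is, in expectation, almost entirely carried by singular values bounded away from zero.

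## 1 Introduction

### 1.1 CS and separable measurements

Compressive sensing (CS) recovers a sparse vector $\theta\in\mathbb R^N$ from $M<N$ measurements $y=\Phi\theta$. For a dense Gaussian $\Phi$ and a fraction $\rho$ of nonzero entries, $\ell_1$ minimization has a sharp threshold at $M/N=\psi(\rho)$ [2, 3], where
$$\psi(\rho)=\inf_{\alpha\ge0}\big\{\rho(1+\alpha^2)+(1-\rho)\,\mathbb E(|z|-\alpha)_+^2\big\},\qquad z\sim\mathcal N(0,1).$$

Devices for video or hyperspectral data can seldom mix all entries at once. Duarte and Baraniuk [1] therefore proposed Kronecker compressive sensing (KCS), in which
$$\Phi=\Phi_1\otimes\cdots\otimes\Phi_D,\qquad \Phi_d\in\mathbb R^{M_d\times N_d},$$
and compared it with global and partitioned measurements. Restricted isometry bounds [1, 4] cannot settle this comparison. They cover all $K$-sparse signals, including those confined to one line of the array, and so require at least $K^D$ measurements when every factor compresses.

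### 1.2 Sparsity profiles

The nonzero coefficients of a multidimensional signal are rarely confined to one line, and they are rarely spread evenly. We describe them by a *profile* $(\rho_i)$, where $\rho_i$ is the probability that coefficient $i$ is nonzero. With global Gaussian measurements and optimal weights, the cost is $\sum_i\psi(\rho_i)$ measurements [5, 6], however the probabilities are arranged. With Kronecker measurements the arrangement matters, and our goal is to determine how.

### 1.3 Contributions

First, in the regime described in the abstract, we show that the threshold for recovery with the best bounded weights is $\mathcal L=1$, where
$$\mathcal L=\max_{E\ne\emptyset}\ \frac{\sum_{i\in E}\psi(\rho_i)}{\operatorname{rank}\Phi_E}\tag{1}$$
and $\Phi_E$ contains the columns indexed by $E$. The profile needs no block structure or regularity, and the decisive set may be as thin as a single line.

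Second, we show that the algebraic and numerical ranks of $\Phi_E$ agree in expectation up to a small relative error, with constants independent of $E$. This is what allows an algebraic quantity to govern a convex program.

Third, we evaluate (1) for multiscale profiles. Separability costs nothing for some profiles and an arbitrarily large factor for others.

Section 2 gives background. Section 3 states and proves the main results. Section 4 treats multiscale profiles, Section 5 discusses related work, and Section 6 concludes.

## 2 Background

### 2.1 Weighted $\ell_1$ recovery

The support $S$ contains each index $i$ independently with probability $\rho_i\in[0,1]$. The signs $s_i$ are independent and uniform. Both are independent of $\Phi$. Given positive weights, write $\|\theta\|_w=\sum_iw_i|\theta_i|$ and consider
$$\widehat\theta\in\arg\min\|\theta'\|_w\quad\text{s.t.}\quad\Phi\theta'=\Phi\theta.\tag{2}$$
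Define
$$\mathcal C_S(h)=\sum_{i\in S}w_is_ih_i+\sum_{i\notin S}w_i|h_i|.$$
If $\theta$ has signs $s$ on $S$, then
$$\|\theta+h\|_w-\|\theta\|_w\ge\mathcal C_S(h)-2\|\theta_{S^c}\|_w.\tag{3}$$
If also $\theta_{S^c}=0$, then $\mathcal C_S$ is the directional derivative of the norm at $\theta$. One null vector with $\mathcal C_S(h)<0$ then shows that $\theta$ is not a minimizer.

Enlarging $S$ can only decrease $\mathcal C_S$. We may therefore increase the profile when proving recovery and decrease it when proving failure. The function $\psi$ is continuous and increasing on $[0,1]$, with $\psi(0)=0$ and $\rho\le\psi(\rho)\le1$.

### 2.2 Gaussian Kronecker products

Let $N=\prod_dN_d$ and $M=\prod_dM_d$. Throughout, $D$ and $\delta,c_0>0$ are fixed, $N\to\infty$, and
$$\delta N_d\le M_d\le N_d,\qquad N_d\ge N^{c_0}\qquad(1\le d\le D).\tag{4}$$
The factors $\Phi_d$ are independent, with i.i.d. $\mathcal N(0,1/M_d)$ entries. Multiplying by a Kronecker product of orthonormal sparsifying bases leaves this law unchanged. A square factor has the same row space as an identity, so partitioned measurements are included.

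The rank of $\Phi_E$ is almost surely a constant $r(E)$. It is concave in each $M_d$, because the rows form $M_d$ exchangeable groups and rank is submodular.

Let the columns of $U=U_1\otimes\cdots\otimes U_D$ be an orthonormal basis of the row space of $\Phi$. Write $u_i^T$ for the rows of $U$, and $\Gamma_E=\sum_{i\in E}u_iu_i^T\preceq I$. Then
$$|E|\ge r(E)\ge\mathbb E\operatorname{tr}\Gamma_E=|E|M/N\ge\delta^D|E|.\tag{5}$$

For $t\in\mathbb R^N$, let $e^t=\operatorname{diag}(e^{t_i})$ and let $P^t$ be the orthogonal projector onto the range of $e^{t/2}U$. The *mean leverage scores* are
$$\ell_i(t)=\mathbb EP^t_{ii}=\partial_i\mathcal F(t),\qquad\mathcal F(t)=\mathbb E\log\det(U^Te^tU).$$
The formula $P^t_{ii}=e^{t_i}u_i^T(U^Te^tU)^{-1}u_i$ and its analogue for the orthogonal complement give
$$\sum_{i\in E}\ell_i(t)\le r(E),\qquad\ell_i(t)\ge e^{t_i-\max t}\tfrac MN,\qquad1-\ell_i(t)\ge e^{\min t-t_i}\big(1-\tfrac MN\big).\tag{6}$$

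A family of random variables is *negligible* if, for some $c>0$ and every fixed $p$, their $L^p$ norms are uniformly $O(N^{-c})$. The maximum of polynomially many negligible variables is negligible. "With high probability" means with probability tending to one.

**Lemma 2.1** *Let $t$ be deterministic and bounded. Let $X$ be a product of a fixed number of factors, each equal to $P^t$ or to a bounded deterministic diagonal matrix. Then $\mathbb EX$ is diagonal, and $X-\mathbb EX$ has negligible entries.*

*Proof.* Conjugation by a Kronecker product of diagonal sign matrices preserves the law of $X$, so $\mathbb EX$ is diagonal. We may take $U_d$ to be the first $M_d$ columns of a Haar matrix in $SO(N_d)$. Each entry of $X$ is an $O(1)$-Lipschitz function of these matrices in the Frobenius norm. By concentration on products of rotation groups [7, Ch. 5], it deviates from its mean by more than $x$ with probability at most $2\exp(-cx^2\min_dN_d)$. $\square$

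### 2.3 Gaussian tools

Let $G,G'$ be independent standard Gaussian vectors, and set $G_a=aG+\sqrt{1-a^2}\,G'$. For locally Lipschitz functions whose derivatives grow at most polynomially, we have [8, 9]
$$\big\|\,\|X-\mathbb EX\|_2\big\|_{L^p}\le C\sqrt p\,\big\|\,\|\nabla X\|_F\big\|_{L^p}\qquad(p\ge2),\tag{7}$$
$$\operatorname{Cov}(X,Y)=\int_0^1\mathbb E\langle\nabla X(G),\nabla Y(G_a)\rangle\,da.\tag{8}$$
In (7), $X$ may be vector valued. In particular, an odd $L$-Lipschitz map into a $k$-dimensional space has $\mathbb E\|X\|_2^2\le CL^2k$.

## 3 CS Performance for Kronecker Product Matrices

### 3.1 The recovery threshold

**Theorem 3.1** *Assume the model of Sections 2.1 and 2.2, and fix $\varepsilon\in(0,1)$.*

*(a) There are constants $W,C$, depending only on $D,\delta,c_0,\varepsilon$, with the following property. If $\mathcal L\le1-\varepsilon$, there are deterministic weights $w\in[1,W]^N$ such that, with high probability, for every $\theta$ with signs $s$ on $S$, every solution of (2) satisfies*
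$$\|\widehat\theta-\theta\|_1\le C\|\theta_{S^c}\|_1.$$
*In particular, recovery is exact when $\theta$ is supported on $S$.*

*(b) Suppose $\mathcal L\ge1+\varepsilon$. Fix any $W$ and any weights $w\in[1,W]^N$, which may depend on $\Phi$ but not on $(S,s)$. With high probability, no $\theta$ with support $S$ and signs $s$ is a minimizer in (2).*

The proof has three parts. We show that rank is numerically stable. We then rescale the columns so that their leverage scores lie on the required side of $\psi(\rho_i)$. Finally, we turn these leverage inequalities into a dual certificate or a descent direction.

### 3.2 Rank and conditioning

**Theorem 3.2** *Under (4), for every $\eta>0$ there is $\lambda>1$ such that, for all sufficiently large $N$ and every deterministic set $E$,*
$$\mathbb E\operatorname{tr}\big[\lambda\Gamma_E(I+\lambda\Gamma_E)^{-1}\big]\ge(1-\eta)\,r(E).$$
*Consequently, the expected number of eigenvalues of $\Gamma_E$ in $(0,1/\lambda]$ is at most $2\eta\,r(E)$.*

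We compare Gaussian factors with factors built from small blocks. Given $l$, choose $b=\lfloor m/l\rfloor$ disjoint blocks of $l$ coordinates in $\mathbb R^m$. A vector has the *$l$-block law* if it selects a block uniformly, has i.i.d. $\mathcal N(0,b/m)$ entries there, and vanishes elsewhere. Its covariance is at most $I/m$.

**Lemma 3.1** *For every $\eta>0$ there is $l=l(\eta,\delta)$ such that the following holds for large $n$ and $\delta n\le m\le n$. Let $V_1,\dots,V_n$ be subspaces of any finite-dimensional real space, and let $R$ be the almost sure dimension of $\sum_ia_i\otimes V_i$ for independent Gaussian $a_i\in\mathbb R^m$. For independent $l$-block vectors $\tilde a_i$,*
$$\mathbb E\dim\sum_i\tilde a_i\otimes V_i\ge R-\eta\sum_i\dim V_i.$$

*Proof.* Put $\nu=m/n$ and $\bar v=n^{-1}\sum_i\dim V_i$. Let $\varphi(k,j)$ be the expected dimension of
$$Y=\sum_{h=1}^ka_h\otimes V_{I_h},$$
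where the $I_h$ are independent uniform indices and the $a_h$ are Gaussian in $\mathbb R^j$. By concavity in $j$,
$$0\le\Delta(k,j):=\varphi(k,j)-\varphi(k,j-1)\le k\bar v/j.$$

Take a fresh Gaussian $a\in\mathbb R^j$ and set $X=\{x:a\otimes x\in Y\}$. Projecting the first factor onto $a^\perp$ lowers $\dim Y$ by $\dim X$. Hence $\mathbb E\dim X=\Delta(k,j)$. Adding $a\otimes V_i$ to $Y$ raises its dimension by $\dim((V_i+X)/X)$. Every subspace $X$ gives the bound
$$R\le m\dim X+\sum_i\dim\big((V_i+X)/X\big).$$
Taking expectations, we obtain, for all $k\ge0$ and $j\ge1$,
$$R/n\le\nu\,\Delta(k,j)+\varphi(k+1,j)-\varphi(k,j).\tag{9}$$

We sum (9) along a random staircase. Fix $K$, let $L=\lceil\sqrt K\rceil$, and put $j_k=1+\lfloor\nu k+\xi\rfloor$ with $\xi$ uniform on $[0,L)$. Then
$$\varphi(K,j_{K-1})=\sum_{k=0}^{K-1}\Big[\varphi(k+1,j_k)-\varphi(k,j_k)+\mathbf 1_{\{j_k>j_{k-1}\}}\Delta(k,j_k)\Big].$$
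The jump event has probability $\nu$ and depends only on the fractional part of $\xi$. Given that part, $j_k$ is uniform on one of two intervals of $L$ integers that differ by a unit shift. Since $\Delta(k,j_k)\le\bar v/\nu$, replacing the indicator by $\nu$ changes each expectation by at most $\bar v/L$. Thus
$$\varphi(K,l)\ge KR/n-\sqrt K\,\bar v\qquad\text{whenever }l\ge\nu K+\sqrt K+2.$$
Sampling the indices without replacement loses at most a further $K^2\bar v/n$, as one sees by discarding repetitions.

Take $K=\lfloor(l-l^{2/3})/\nu\rfloor$. Each block is selected by at least $K$ vectors with probability $1-o_l(1)$. Given their number, their indices form a uniform subset. Dimensions add over blocks, so the total expectation is at least
$$b\,(1-o_l(1))\big(KR/n-\sqrt K\,\bar v-K^2\bar v/n\big).$$
As $n\to\infty$ and then $l\to\infty$, we have $bK/n\to1$. Since $R\le n\bar v$, the lemma follows. $\square$

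*Proof of Theorem 3.2.* Let $\widetilde\Phi$ be the Kronecker product of independent factors with independent $l$-block columns. Replace the factors of $\Phi$ one at a time. In Lemma 3.1, take $V_i$ to be the span of the columns of the other factors' product that are indexed by the $i$th slice $E_i$ of $E$. This gives
$$\mathbb E\operatorname{rank}\widetilde\Phi_E\ge r(E)-D\eta|E|.$$

Up to permutations and zero rows, $\widetilde\Phi$ is a direct sum of Kronecker products of Gaussian matrices with $l$ rows. With probability at least $1-\eta$, the summand containing a given column has size bounded independently of $N$. There are finitely many shapes and column subsets of that size, and the entry variances lie in $[1/(2l),1/l]$. Hence there is $\sigma_0>0$ such that, with probability at least $1-2\eta$, the restriction of this summand to $E$ has no singular value in $(0,\sigma_0)$. Summing over the columns in $E$ gives, for $\lambda\ge\sigma_0^{-2}$,
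$$\mathbb E\log\det(I+\lambda\widetilde\Phi_E\widetilde\Phi_E^T)\ge\big(r(E)-(D+2)\eta|E|\big)\log(\lambda\sigma_0^2).\tag{10}$$

We now return to Gaussian factors, one column at a time. For a factor with $m$ rows and columns $a_i$, the matrix in the determinant is
$$I+\lambda\sum_i(a_i\otimes B_i)(a_i\otimes B_i)^T,$$
where $B_i$ has $|E_i|$ columns. Let $Q\preceq I$ be its inverse with term $i$ omitted. That term contributes $\log\det(I+\lambda Y(a_i))$, where $Y(a)=(a\otimes B_i)^TQ(a\otimes B_i)$.

Let $\bar Y$ be the mean of $Y(a)$ for $a\sim\mathcal N(0,I/m)$. Under the block law, $\mathbb EY\preceq\bar Y$, so Jensen's inequality bounds the expected contribution above by $\log\det(I+\lambda\bar Y)$. Under the Gaussian law, Taylor's formula bounds it below by the same quantity minus
$$\frac{\lambda^2}2\,\mathbb E\|Y-\bar Y\|_F^2\le\frac{\lambda^2}{m^2}\big\|(I\otimes B_i)^TQ(I\otimes B_i)\big\|_F^2\le\frac{\lambda^2}m\|B_i^TB_i\|_F^2.$$
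Under either law, the columns of a factor satisfy $\sum_k\mathbb E\langle a_j,a_k\rangle^2\le3+1/\delta$. Therefore $\mathbb E\|B_i^TB_i\|_F^2\le C|E_i|$. For fixed $\lambda$, (10) thus holds for $\Phi$ with a loss of $o(|E|)$.

Finally,
$$\log\det(I+\lambda\Phi_E\Phi_E^T)\le\log\det(I+\lambda\Gamma_E)+|E|\log(1+\|\Phi\|^2),$$
and $\mathbb E\|\Phi\|^2\le C$. The function $x\mapsto\log\det(I+e^x\Gamma_E)$ is convex and is at most $|E|\log2$ at zero. Comparing its derivative at $\log\lambda$ with its chord gives
$$\log\lambda\cdot\mathbb E\operatorname{tr}\big[\lambda\Gamma_E(I+\lambda\Gamma_E)^{-1}\big]\ge\big(r(E)-(D+2)\eta|E|\big)\log(\lambda\sigma_0^2)-C|E|-o(|E|).$$
Take $\lambda$ large, use (5), and rescale $\eta$. $\square$

### 3.3 Prescribing the leverage scores

Write $f(E)=\sum_{i\in E}f_i$. At a minimum of $\mathcal F(t)-\langle f,t\rangle$ in which $t_i$ ranges over $[-R,0]$,
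$$t_i<0\ \Rightarrow\ \ell_i(t)\ge f_i,\qquad\qquad t_i>-R\ \Rightarrow\ \ell_i(t)\le f_i.\tag{11}$$
We must control such minimizers independently of $N$.

**Lemma 3.2** *Let $\eta,\lambda$ be as in Theorem 3.2, let $t\le0$, and put $E_k=\{j:e^{t_j}\ge\lambda^{-k}\}$. For large $N$ and every set $Z$,*
$$\sum_{j\in E_{k+1}\cap Z}\ell_j(t)\ge(1-\eta)\,r(E_k\cap Z)-\lambda^{k+2}\,\mathbb E\operatorname{tr}\big(\Gamma_Z\Gamma_{E_{k+1}\setminus Z}\big).$$

*Proof.* Multiply all $e^{t_j}$ by $\lambda^{k+1}$. The left side is then $\mathbb E\operatorname{tr}X(X+Y)^{-1}$, where
$$X\succeq X_0:=\lambda\Gamma_{E_k\cap Z},\qquad0\preceq Y\preceq I+Y_0,\qquad Y_0:=\lambda^{k+1}\Gamma_{E_{k+1}\setminus Z}.$$
This trace increases with $X$ and decreases with $Y$. The inequality $(A+Y_0)^{-1}\succeq A^{-1}-A^{-1}Y_0A^{-1}$, with $A=I+X_0$, bounds it below by $\operatorname{tr}X_0(I+X_0)^{-1}-\operatorname{tr}X_0Y_0$. Apply Theorem 3.2. $\square$

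**Lemma 3.3** *For every $\varepsilon\in(0,1)$ there is $R$ such that, for large $N$, the following holds. If $f\ge0$ and $f(E)\le(1-\varepsilon)r(E)$ for all $E$, then some $t\in[-R,0]^N$ has $\ell_i(t)\ge f_i$ for every $i$.*

*Proof.* Minimize $\mathcal F(t)-\langle f,t\rangle$ over $[-R,0]^N$. By (11), it suffices to show that no coordinate of the minimizer is zero. Suppose instead that $t_i=0$ along a sequence of instances with $R,N\to\infty$.

For $T\subseteq\{1,\dots,D\}$, let $Z_T$ be the section through $i$ in which the coordinates in $T$ are free. With $\eta=\varepsilon/2$, put
$$x_T(k)=r(E_k\cap Z_T)/|Z_T|\in[0,1].$$
Each row of $U_dU_d^T$ has norm at most one, and its off-diagonal entries have mean square at most $1/N_d$. Hence, for $j'\notin Z_T$ and $T'=T\cup\{d:j'_d\ne i_d\}$,
$$\sum_{j\in Z_T}\mathbb E\langle u_j,u_{j'}\rangle^2\le|Z_T|/|Z_{T'}|.$$
For fixed $k$ and large $R$, (11) gives $\ell_j\le f_j$ on $E_{k+1}$. The hypothesis, Lemma 3.2, and (5) now yield
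$$(1-\varepsilon/2)\,x_T(k)\le(1-\varepsilon)\,x_T(k+1)+C\lambda^{k+2}\sum_{T'\supsetneq T}x_{T'}(k+1).$$

Pass to a subsequence along which every $x_T(k)$ converges. All limits vanish, by downward induction on $T$. Indeed, once the last sum vanishes, the limits satisfy $x_T(k)\le\big(\frac{1-\varepsilon}{1-\varepsilon/2}\big)^j$ for every $j$. But $x_\emptyset(0)=1$, a contradiction. $\square$

### 3.4 An iteration in a subspace

We first record the scalar origin of $\psi$. Let $z,g$ be independent standard normal variables. Given $\rho,\ell\in(0,1)$, set $\sigma^2=\ell(1-\ell)$ and define $\tau$ by $\mathbb P(|g|>\tau)=\rho$. A function is *odd* or *even* according to its behavior when all its arguments change sign.

**Lemma 3.4** *In each case below there are $c>0$ and a smooth odd function $v(z,g)$ with*
$$\mathbb Ev^2=\ell,\qquad\mathbb Ezv=\sigma,\qquad\mathbb E(\partial_zv)^2\le(1-c)\ell.\tag{12}$$

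*(a) If $\ell>\psi(\rho)$, then, for some $w>0$, we have $|v|\le w$ everywhere and $v=w\operatorname{sign}g$ for $|g|>\tau$.*

*(b) If $1-\ell<\psi(\rho)$, then, for some smooth $\chi$ with $0\le\chi\le\mathbf 1_{(\tau,\infty)}$,*
$$\mathbb E\,\hat c(v,g)\le-c,\qquad\hat c(v,g):=|v|-2\chi(g)v_--2\chi(-g)v_+.$$

*On compact subsets of either parameter region, $1/c$, $w$, $1/w$, and each derivative of $v$ and $\chi$ of positive order are uniformly bounded.*

*Proof.* Let $\phi_\alpha$ equal $\alpha\operatorname{sign}g$ if $|g|>\tau$, and otherwise equal $z$ clipped to $[-\alpha,\alpha]$. Put $\bar\phi_\alpha=z-\phi_\alpha$ and
$$a=\mathbb Ez\phi_\alpha=\mathbb E(\partial_z\phi_\alpha)^2,\qquad b=\mathbb E\phi_\alpha^2,\qquad m(\alpha)=\mathbb E\bar\phi_\alpha^2=1-2a+b.$$
The function $m$ is strictly convex, with minimum $\psi(\rho)$ at some $\alpha_*>0$, and $\alpha m'(\alpha)=2(b-a)$. For $\alpha>\alpha_*$ we therefore have
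$$\mathbb E(\partial_z\phi_\alpha)^2=a<b,\qquad\mathbb E(\partial_z\bar\phi_\alpha)^2=1-a<m.$$
With the sharp cutoff $\chi=\mathbf 1_{(\tau,\infty)}$, we also have $\mathbb E\hat c(\bar\phi_\alpha,g)=-m'(\alpha)/2<0$.

Both functions are positively correlated with $z$. Their squared correlations are $a^2/b$ and $(1-a)^2/m$. These equal $1-\psi(\rho)$ and $\psi(\rho)$ at $\alpha_*$, and tend to zero as $\alpha\to\infty$.

Use $\phi_\alpha$ in case (a) and $\bar\phi_\alpha$ in case (b). Choose a compact interval in $(\alpha_*,\infty)$ whose endpoints give squared correlations strictly on either side of $1-\ell$. Lower the threshold in the definition of $\phi_\alpha$ slightly, convolve with a sufficiently narrow even bump function, and approximate $\chi$ from below by a smooth function supported in $(\tau,\infty)$. All strict inequalities persist, uniformly on the interval and for nearby $(\rho,\ell)$. The intermediate value theorem gives squared correlation exactly $1-\ell$, and rescaling gives (12). A finite cover gives uniformity. $\square$

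Now let $P$ be $P^t$ or $I-P^t$, with $t$ deterministic and bounded. In this subsection write
$$\Lambda=\mathbb EP=\operatorname{diag}(\ell_i),\qquad H=P-\Lambda,\qquad\sigma_i^2=\ell_i(1-\ell_i).$$
Consider odd functions $F_i(y,g)$, with uniformly bounded derivatives of each positive order, that satisfy at $(y,g)=(\sigma_iz,g)$
$$\mathbb E\,\partial_yF_i=0,\qquad\mathbb EF_i^2=1,\qquad\sigma_i^2\,\mathbb E(\partial_yF_i)^2\le\kappa<1.\tag{13}$$
One choice is $F_i=g$. By (12) and Gaussian integration by parts, another is
$$F_i(y,g)=\big(v_i(y/\sigma_i,g)-y\big)/\ell_i.\tag{14}$$

For a standard Gaussian $g\in\mathbb R^N$ independent of $\Phi$, define
$$b^0=g,\qquad y^{k+1}=Hb^k,\qquad b_i^k=F_i(y_i^k,g_i)\quad(k\ge1).$$
The iterates $y^k,b^k$ are odd, $C^k$-Lipschitz functions of $g$. At coordinates that use (14),
$$(Pb^q)_i=v_i(y_i^q/\sigma_i,g_i)+(y_i^{q+1}-y_i^q).\tag{15}$$
Write $\mathbb E_g$ for expectation conditional on $\Phi$.

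**Proposition 3.1** *Fix $q\ge1$. For each $i$ there is a centered Gaussian pair $(Y_i,Y_i')$, independent of $g_i$, with deterministic covariance, both variances $\sigma_i^2$, and*
$$\mathbb E(Y_i-Y_i')^2\le\kappa^{q-1}+o(1),$$
*such that*
$$\mathbb E_g\,\phi(y_i^q,y_i^{q+1},g_i)-\mathbb E\,\phi(Y_i,Y_i',g_i)$$
*is negligible. This holds uniformly in $i$ and in $C^2$ functions $\phi$ whose derivatives up to order two obey a fixed polynomial bound.*

*Proof.* To use (8), we run the iteration on finitely many correlated inputs $Gu$, where $G$ is a standard Gaussian matrix with boundedly many columns and $u$ is a unit vector. Call these runs *copies*. Each claim below concerns every finite family of copies and is uniform in the vectors $u$. We apply (7) and (8) conditionally on $\Phi$.

We use three definitions.

- A *letter* is a fixed linear combination of products as in Lemma 2.1 that has negligible entries. Thus $H$ is a letter. Any product of letters and bounded deterministic diagonals is a deterministic diagonal plus a letter.
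- A *$k$-diagonal* is a diagonal matrix whose $i$th entry is a deterministic function of the copies of $g_i,y_i^1,\dots,y_i^k$. These functions and their derivatives of each order are uniformly bounded. It is *centered* if the $\mathbb E_g$-means of its entries are negligible. Its vector of entries is $O(1)$-Lipschitz in $G$.
- A *$k$-word* is a product $A_0\Theta_1A_1\cdots\Theta_nA_n$, with $n\ge0$, of letters $A_j$ and even centered $k$-diagonals $\Theta_j$. Words have bounded operator norm.

Let $J^j$ be the Jacobian of $y^j$, with $J^0=0$. The Jacobian of $b^j$ is $K^j=\Xi^j+\Theta^jJ^j$, where $\Xi^j=\operatorname{diag}(\partial_gF_i)$ and $\Theta^j=\operatorname{diag}(\partial_yF_i)$ are even. Here $\Xi^0=I$ and $\Theta^0=0$. Also $J^{j+1}=HK^j$.

We prove the following by induction on $k$.

**(A$_k$)** The matrices $\Theta^j$, $j<k$, are centered. Every $(k-1)$-word has negligible entries. For any two Jacobians $J,J'$ of copies of $y^1,\dots,y^k$, the product $JJ'^T$ is a sum of a bounded deterministic diagonal, finitely many terms $\Theta W$ or $W\Theta$, and a matrix of negligible operator norm. Here $W$ is a $(k-1)$-word and $\Theta$ is an even $(k-1)$-diagonal.

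We also carry the assertion that $\mathbb E(y_i^j)^2-\sigma_i^2$ is negligible for $1\le j\le k$. For $k=0$ there is nothing to prove. Assume these statements for $k$. Unrolling the recursion shows that each $J^j$, $j\le k$, is a sum of terms $W\Theta$ of the same kind.

*Step 1: Gaussian approximation.* Let $X$ collect the copies of $g_i,y_i^1,\dots,y_i^k$. It has conditional mean zero because it is odd. By (A$_k$), each $\langle\nabla X_j(G),\nabla X_l(G_a)\rangle$ is deterministic up to a negligible error. It is negligible when one variable is a $g$ and the other is a $y$. Thus (8) gives
$$\mathbb E_g[X_l\phi(X)]=\sum_j\Sigma_{jl}\,\mathbb E_g\partial_j\phi(X)+\text{negligible},$$
where $\Sigma$ is $\mathbb EXX^T$ with its mixed blocks set to zero.

Let $Z\sim\mathcal N(0,\Sigma)$ be independent, and differentiate $\mathbb E_g\phi(\sqrt a\,X+\sqrt{1-a}\,Z)$ in $a$. The main terms cancel, so $\mathbb E_g\phi(X)-\mathbb E\phi(Z)$ is negligible. It follows that every even $k$-diagonal is a deterministic diagonal plus an even centered one. By (13), $\Theta^k$ is centered and $\mathbb E(b_i^k)^2-1$ is negligible.

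*Step 2: every $k$-word has negligible entries.* We induct on the number of diagonals, starting with letters. Differentiating a word gives
$$\nabla W_{ij}=\sum_{W=V\Theta V'}\ \sum_pV_{ip}V'_{pj}\,\nabla\Theta_{pp}.$$
Its norm is at most $C\sum\|V\|_{\max}$, where $\|\cdot\|_{\max}$ is the largest entry in absolute value. By (7), $W_{ij}-\mathbb E_gW_{ij}$ is negligible.

For the mean, write $W=A\Theta W'$. Since $\Theta$ is centered, it suffices to show that the vector $\big(\operatorname{Cov}_g(\Theta_{ll},W'_{lj})\big)_l$ has negligible Euclidean norm.

Apply (8) and the derivative formula to $W'$. By the chain rule and (A$_k$), the matrix of inner products between the gradients of two even $k$-diagonals is a finite sum of matrices $O'XO$. Here $O,O'$ are odd $k$-diagonals in the enlarged family of copies, and $X$ is the identity, a $(k-1)$-word, or a matrix of negligible norm. It therefore suffices to bound
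$$\xi=(V\circ X)\,O\,V'e_j,$$
where $V,V'$ are shorter words and $\circ$ is the entrywise product. If $X=I$, use $\|V\|_{\max}$. If $X$ has negligible norm, use $\|V\circ X\|\le\|V\|\|X\|$.

If $X$ is a word, then $\xi$ is odd, so by (7) it suffices to bound $\|\nabla\xi\|_F$. Since diagonals are Lipschitz, we may differentiate with respect to the entries of each diagonal separately. Put $\zeta=OV'e_j$.

- A diagonal in $V=V_1\Theta V_2$ contributes to the squared Frobenius norm
$$\sum_p\big\|\operatorname{diag}(V_1e_p)\,X\operatorname{diag}(V_2^Te_p)\,\zeta\big\|_2^2\le C\|V_1\|_{\max}^2\sum_{p,l}(V_2)_{pl}^2\zeta_l^2\le C\|V_1\|_{\max}^2.$$
A diagonal in $X$ is treated symmetrically.
- The diagonal $O$ contributes at most $C\max_p\|(V\circ X)e_p\|_2^2\le C\|V\|_{\max}^2$.
- A diagonal in $V'=V_1\Theta V_2$ contributes at most $C\max_p\|(V\circ X)OV_1e_p\|_2^2$.

The first two kinds are negligible. The third has the form of $\|\xi\|_2^2$ with a shorter $V'$, and is absent when $V'$ is a letter. Induction on the length of $V'$ finishes this step.

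*Step 3: the next Jacobians.* For copies at times at most $k$, expand
$$KK'^T=(\Xi+\Theta J)(\Xi'+\Theta'J')^T$$
using (A$_k$). Up to negligible norm, this is an even diagonal $\Omega$ plus terms $\Omega_1W\Omega_2$, in which $\Omega_1,\Omega_2$ are even diagonals and at least one is centered.

Multiply by $H$ on both sides. Splitting $\Omega$ into its mean and its centered part shows that $H\Omega H$ is a deterministic diagonal plus words.

For the other terms, suppose by symmetry that $\Omega_1$ is centered, so that $H\Omega_1W$ is a word. The centered part of $\Omega_2$ produces a longer word. For its mean, let $A$ be the last letter of $W$. Then $A(\mathbb E\Omega_2)H$ is a letter plus a deterministic diagonal. This produces a word, plus a word times an even diagonal. Hence (A$_{k+1}$) holds.

By Step 2, the same expansion gives
$$(HKK'^TH)_{ii}=\sum_pH_{ip}^2\,\mathbb E(KK'^T)_{pp}+\text{negligible}.$$
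Integrating in (8), we obtain for $j,l\le k$
$$\mathbb E\,y_i^{j+1}y_i^{l+1}=\sum_p\mathbb EH_{ip}^2\;\mathbb E\,b_p^jb_p^l+\text{negligible}.\tag{16}$$
Since $P^2=P$, we have $\sum_p\mathbb EH_{ip}^2=\sigma_i^2$. This proves the variance assertion and completes the induction.

*Step 4: contraction.* If $Y,Y'$ are centered and jointly Gaussian with variances $\sigma_i^2$, and are independent of $g$, then
$$\mathbb E\big(F_i(Y,g)-F_i(Y',g)\big)^2\le\mathbb E(\partial_yF_i)^2\;\mathbb E(Y-Y')^2.$$
This follows from the Hermite expansion and $1-a^n\le n(1-a)$ for $|a|\le1$. Put $d_k=\max_i\mathbb E(b_i^k-b_i^{k-1})^2$. By (16),
$$\mathbb E(y_i^{k+1}-y_i^k)^2\le\sigma_i^2d_k+o(1).$$
Step 1 and (13) then give $d_{k+1}\le\kappa d_k+o(1)$. Since $d_1\le4+o(1)$ and $\sigma_i^2\le1/4$, the proposition follows, after a negligible adjustment of the Gaussian covariances. $\square$

### 3.5 Proof of recovery

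The next lemma converts a rare error at each coordinate into a uniformly small error.

**Lemma 3.5** *Fix $c,\eta,C_0>0$. There is $A$ with the following property. Let $P=\Lambda+H$ be a deterministic orthogonal projector, with $\Lambda$ diagonal, $c\le\Lambda_{ii}\le1$, and $\|H\|_{\max}\le\mu$, where $\mu$ decays polynomially in $N$. Fix $q\ge3$. If $x(g)\in\mathbb R^N$ is odd and $C_0^q$-Lipschitz, and*
$$\max_i\mathbb P(|x_i|>\eta/2)\le A^{-10q},$$
*then $\mathbb E\operatorname{dist}_\infty(x,\operatorname{ran}P)\le2\eta+o(1)$.*

*Proof.* Put $B=-H\Lambda^{-1}$. For every vector $u$, we have $u-Bu=P\Lambda^{-1}u\in\operatorname{ran}P$. Set $\eta_k=2^{-k}\eta$ and
$$x^0=x,\qquad x^{k+1}=B\operatorname{soft}_{\eta_k}(x^k),$$
where $\operatorname{soft}_a(u)=\operatorname{sign}(u)(|u|-a)_+$ acts entrywise. For every $k$,
$$\operatorname{dist}_\infty(x,\operatorname{ran}P)\le2\eta+\|x^{k+1}\|_\infty.$$
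Each $x^k$ is odd, with Lipschitz constant $L_k\le C_0^qC^k$.

Let $\pi_k=\max_i\mathbb P(|x_i^k|>\eta_k/2)$. Take a Lipschitz cutoff $\omega$ with values in $[0,1]$, zero on $[-1/2,1/2]$ and one outside $(-1,1)$. Then
$$\|\nabla x_i^{k+1}\|_2\le L_k\Big(\sum_jB_{ij}^2\,\omega(x_j^k/\eta_k)^2\Big)^{1/2}.$$
The square root has mean at most $C\sqrt{\pi_k}$ and Lipschitz constant at most $C\mu L_k/\eta_k$. Two applications of (7) give, for $n=q+k$ and sufficiently large $A$,
$$\frac{\|x_i^{k+1}\|_{L^p}}{\eta_{k+1}/2}\le A^n\big(\sqrt{p\pi_k}+p\mu\big).$$
With $p=4$, Markov's inequality gives $\pi_{k+1}\le A^{5n}(\pi_k^2+\mu^4)$. By induction, $\pi_k\le A^{-10n}$ for $k\le\lceil\log\log N\rceil$ and large $N$. At the last such $k$, taking $p=\log N$ gives $\mathbb E\|x^{k+1}\|_\infty=o(1)$. $\square$

*Proof of Theorem 3.1(a).* Fix a small $\gamma>0$. Discard $\lceil\gamma M_1\rceil$ rows of $\Phi_1$. This only enlarges the null space. By concavity, each rank keeps at least a fraction $1-2\gamma$ of its value. Singletons in (1) give $\rho_i\le1-\varepsilon$. Put
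$$\rho_i'=\frac{\max(\rho_i,\gamma)}{1-\gamma},\qquad f_i=\psi(\rho_i')+\gamma.$$
By continuity and (5), for small $\gamma$ the reduced system satisfies $f(E)\le(1-\varepsilon/2)r(E)$ for all $E$.

Lemma 3.3 gives a bounded $t$ with $\ell_i(t)\ge f_i$. By (6), the pairs $(\rho_i',\ell_i(t))$ lie in a compact subset of the region in Lemma 3.4(a). Take the resulting $v_i,w_i,\tau_i$, and run the iteration with $P=P^t$ and (14). Realize the enlarged support and its signs as
$$S'=\{i:|g_i|>\tau_i\},\qquad s_i=\operatorname{sign}g_i.$$

Let $\mathcal N=\{h\in\ker P:\|h\|_w=1\}$ and
$$Z=\sup_{h\in\mathcal N\cup\{0\}}\big(-\mathcal C_{S'}(h)\big)\in[0,1].$$
The vector $v^*=(v_i(y_i^q/\sigma_i,g_i))_i$ satisfies $\mathcal C_{S'}(h)\ge\langle v^*,h\rangle$. By (15),
$$Z\le C\operatorname{dist}_\infty(y^{q+1}-y^q,\operatorname{ran}P).$$
By Proposition 3.1, applied to a smooth cutoff, with high probability over $\Phi$,
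$$\max_i\mathbb P_g\big(|y_i^{q+1}-y_i^q|>\eta/2\big)\le2\exp(-c\eta^2\kappa^{1-q})+o(1).$$
For a large fixed $q$, this is below $A^{-10q}$. Lemma 3.5 gives $\mathbb EZ\le C\eta+o(1)$. Since $Z$ depends on neither $q$ nor $\eta$,
$$\mathbb EZ\to0.\tag{17}$$

It remains to obtain a strict margin. Form $S$ by deleting each element of $S'$ independently with probability $\gamma$. Its profile dominates $\rho$. Given $(\Phi,S,s_S)$, each $i\notin S$ belongs to $S'$ with probability at least $\gamma^2$ and has a uniform sign. Therefore, simultaneously for all $h\in\mathcal N$,
$$\mathcal C_S(h)\ge\gamma^2\|h_{S^c}\|_w-\mathbb E[Z\mid\Phi,S,s_S].\tag{18}$$

We claim that, with high probability, $\|h_{S^c}\|_w>\gamma/5$ on $\mathcal N$. Let $\xi_i$ be the deletion indicators, and put
$$\mathcal N'=\{0\}\cup\{h\in\mathcal N:\|h_{S'^c}\|_w\le\gamma/5\},\qquad V=\sup_{h\in\mathcal N'}\sum_{i\in S'}(\gamma-\xi_i)w_i|h_i|.$$
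Condition on $(\Phi,S')$. Symmetrize with an independent copy $\xi'$, and apply the Rademacher contraction inequality [10] to the maps $x\mapsto|\xi_i-\xi_i'||x|$. This gives
$$\mathbb EV\le\mathbb E\sup_{h\in\mathcal N'}\Big(-\sum_{i\in S'}s_iw_ih_i\Big)\le\mathbb EZ+\gamma/5.$$
The Efron–Stein inequality [10] bounds the conditional variance of $V$ by $\sup_{h\in\mathcal N}\sum_iw_i^2h_i^2$. This is negligible, since $\Lambda h=-Hh$ implies $\|h\|_\infty\le C\|H\|_{\max}$. By (17), $V\le2\gamma/5$ with high probability. A vector $h\in\mathcal N$ with $\|h_{S^c}\|_w\le\gamma/5$ would give
$$V\ge\gamma(1-\gamma/5)-\gamma/5\ge3\gamma/5,$$
which proves the claim.

By (17) and (18), with high probability $\mathcal C_S(h)\ge(\gamma^3/10)\|h\|_w$ on $\ker P^t$. Since $\ker\Phi=e^{t/2}\ker P^t$, the same inequality holds on $\ker\Phi$ with the weights $w_ie^{-t_i/2}$. These are deterministic and bounded above and below. Normalize them and apply (3). $\square$

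### 3.6 Proof of failure

*Proof of Theorem 3.1(b).* Start with a set attaining the maximum in (1). For small $\gamma>0$, cap each $\rho_i$ at $1-\gamma$, remove the indices with $\psi(\rho_i)<2\gamma$, and put $f_i=\psi(\rho_i)-\gamma\ge\gamma$. By (5), the remaining set is nonempty and satisfies $r\le\beta f$, where $\beta=(1+\varepsilon/2)^{-1}$. Let $E$ be a minimal nonempty subset with this property. Then
$$r(E)-r(E\setminus B)\le\beta f(B)\qquad(B\subseteq E).\tag{19}$$
The columns in $E$ are dependent, whereas any $\min_dM_d$ columns are independent. Hence $|E|\to\infty$.

*Scaling.* Take constants $R'>R$. Set $t_i=-R'$ outside $E$, and minimize $\mathcal F(t)-\sum_{i\in E}f_it_i$ over $t_E\in[-R,0]^E$. Apply Lemma 3.2 with $Z$ the full index set and $\eta=\gamma(1-\beta)/4$. Write $B_k=E\setminus E_k$. As long as $\lambda^{k+1}<e^R$, relations (6), (11), and (19) give
$$f(B_{k+1})\le\sum_{i\in B_{k+1}}\ell_i(t)\le r(E)-(1-\eta)\,r(E\setminus B_k)\le\beta f(B_k)+\eta|E|.$$
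Iterate until $\beta^k\le\gamma/4$. This gives $R_0$, independent of $R$ and $R'$, such that at least half of $E$ has $t_i\ge-R_0$ whenever $R>R_0$.

On $E^*=\{i\in E:t_i>-R\}$, relations (6) and (11) give
$$\min(\gamma,\delta^D)\le\ell_i(t)\le\psi(\rho_i)-\gamma.$$

*An approximate descent direction.* Run the iteration with $P=I-P^t$. On $E^*$, use (14) and Lemma 3.4(b) with $\ell=1-\ell_i(t)$. Elsewhere use $F_i=g$. The constants $c,\kappa$ and the derivative bounds do not depend on $R$ or $R'$. Realize $(S,s)$ from $g$ as before, and define
$$h=e^{t/2}Pb^q\in\ker\Phi,\qquad h_i^*=\mathbf 1_{\{i\in E^*\}}\,e^{t_i/2}\,v_i(y_i^q/\sigma_i,g_i).$$
Then
$$\mathcal C_S(h^*)\le\sum_{i\in E^*}w_ie^{t_i/2}\,\hat c_i\big(v_i(y_i^q/\sigma_i,g_i),g_i\big).$$
Approximate $\hat c_i$ uniformly by smooth functions and apply Proposition 3.1. With high probability, every $\hat c_i$ in this sum has conditional mean at most $-c/2$. By (7), the sum has conditional variance $O(|E|)$. Therefore, with high probability,
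$$\mathcal C_S(h^*)\le-c_1|E|,\qquad c_1=ce^{-R_0/2}/8.\tag{20}$$
Moreover, (15) and Proposition 3.1 give
$$\mathbb E\|h_E-h^*\|_2^2\le\big(\kappa^{q-1}+Ce^{-R}+o(1)\big)|E|.$$

*An exact descent direction.* Let $h'$ be the orthogonal projection of $h_E$ onto the null vectors of $\Phi$ supported on $E$. Take $\eta',\lambda'$ as in Theorem 3.2, and let $Q$ be the spectral projector of $(UU^T)_{EE}$ for $(0,1/\lambda']$. Then
$$\|h_E-h'\|_2^2\le\|Qh_E\|_2^2+\lambda'\|U^Th_E\|_2^2.$$
Given $\Phi$, the map $g\mapsto Qh_E$ is odd and $C^q$-Lipschitz. The map $g\mapsto U^Th_E=-U^Th_{E^c}$ is odd and $C^qe^{-R'/2}$-Lipschitz, and its values lie in a space of dimension at most $|E|$. By (7) and Theorem 3.2,
$$\mathbb E\|h_E-h'\|_2^2\le C^{2q+1}\big(2\eta'+\lambda'e^{-R'}\big)|E|.$$

Given $\zeta>0$, choose $q$ and $R$ large, then $\eta'$ small, and then $R'$ large. We obtain $\mathbb E\|h'-h^*\|_2^2\le\zeta|E|$ for large $N$. Since
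$$|\mathcal C_S(h')-\mathcal C_S(h^*)|\le W\sqrt{|E|}\,\|h'-h^*\|_2,$$
(20) shows that a null vector with $\mathcal C_S(h')<0$ exists with probability at least $1-W^2\zeta/c_1^2-o(1)$. Let $\zeta\to0$. $\square$

## 4 Case Study: Multiscale Sparsity Profiles

In a hyperbolic wavelet basis, each axis can be ordered from coarse to fine scales, and it is natural to let $\rho_i$ decrease along every axis. Call $E$ a *lower set* if $i\in E$ and $j\le i$ coordinatewise imply $j\in E$. Let $\mathcal B=\prod_d\{1,\dots,M_d\}$.

**Theorem 4.1** *If $\rho_i$ is nonincreasing in each coordinate, then*
$$\mathcal L=\max_{E\text{ a nonempty lower set}}\ \frac{\sum_{i\in E}\psi(\rho_i)}{|E\cap\mathcal B|}.$$

*Proof.* Given $E$, replace each line of $E$ along the first axis by an initial segment of the same size. Repeat along axes $2,\dots,D$, and call the result $E^\downarrow$. This operation preserves inclusion, and the slices after the first step are nested. By induction on $D$, $E^\downarrow$ is a lower set. The operation does not decrease $\sum\psi(\rho_i)$.

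For an index $j$ of the last $D-1$ axes, let $n_j$ be the number of points of $E$ on the corresponding line. Almost surely, for each $k\le\min(n_j,M_1)$, the span of the associated columns of $\Phi_1$ contains a vector whose first nonzero entry is in position $k$. Grouping these vectors by $k$ gives a block triangular matrix. Thus
$$r(E)\ge\sum_{k\le M_1}r'(\{j:n_j\ge k\}),$$
where $r'$ is the rank function of the remaining factors. By induction, $r(E)\ge|E^\downarrow\cap\mathcal B|$.

Conversely, row operations make each $\Phi_d$ upper trapezoidal. For a lower set $E$, only the rows in $E\cap\mathcal B$ can then be nonzero in $\Phi_E$. Hence $r(E)=|E\cap\mathcal B|$ for lower sets. Passing from $E$ to $E^\downarrow$ therefore cannot decrease the ratio in (1). $\square$

The following examples are read under the hypotheses of Theorem 3.1.

*Global and partitioned measurements.* Suppose the profile is bounded away from one. For $D=1$, the threshold is $M=\sum_i\psi(\rho_i)$. For $I\otimes\Phi_2$, it is $M_2=\max_j\sum_k\psi(\rho_{jk})$, so the most demanding frame sets the rate.

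*Separability can be free.* Suppose $\psi(\rho_i)=\prod_df_d(i_d)$, with $0\le f_d\le1-\varepsilon$ and $\sum_kf_d(k)\le(1-\varepsilon)M_d$. Each $f_d/(1-\varepsilon)$ is an average of indicators of sets of size at most $M_d$, and products of such sets index independent columns. Hence $\mathcal L\le(1-\varepsilon)^D$. For these profiles, which include constant ones, KCS approaches the global threshold.

*Separability can be arbitrarily costly.* Let $D\ge2$ and $N_d=n$. Put $\rho_i=\rho_0\in(0,1)$ on the hyperbolic cross $\{i_1\cdots i_D\le aN\}$, and $\rho_i=0$ elsewhere. The global sampling ratio tends to zero with $a$. For every fixed $a$ and large $n$, however, the cross contains a full line along each axis. KCS then needs $M/N\ge\psi(\rho_0)^D-o(1)$.

*Product sets do not determine the threshold.* Let $D=2$, $N_d=n$, and $M_d=n/2$. Put $\psi(\rho_i)=f$ on $E=\{\min(i_1,i_2)\le n/4\}$, and zero elsewhere. Every product set has ratio at most $2f$ in (1). But $|E|=7n^2/16$ and $r(E)=3n^2/16$, so recovery already fails for $f>3/7$.

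## 5 Related work

Duarte and Baraniuk [1] developed KCS, with coherence, restricted isometry, and wavelet approximation bounds. Later sufficient conditions cover distributed sparse matrices [11] and hierarchical sparsity [12]. Monajemi and Donoho [13] studied finite-size transitions for block-diagonal measurements. The additive threshold for optimally weighted global measurements appears in [5, 6]; see also the statistical physics analysis [14].

The closest exact result is that of Chen, Zhang, Ji, Dong, and Liu [15]. They obtain the Gaussian threshold for uniformly random supports when the columns of the centered row-space projector have $\ell_4$ norm $O(N^{-1/4})$. Under (4), that condition fails for $D\ge2$ as soon as one factor has sampling ratio bounded away from one. Their proof also uses the two scalar functions in Lemma 3.4, a finite iteration, and a thinning of the support, and we claim no novelty for these devices. The present work adds the rank criterion for arbitrary profiles, the conditioning and scaling results behind it, and a coordinatewise analysis that allows unequal leverage scores.

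Iterations with mean-zero derivative come from orthogonal approximate message passing [16]. Their universality for strongly delocalized matrices is studied in [17, 18]. Our Gaussian approximation follows the method of [9]. Rescaling vectors to prescribe their leverage scores goes back to Barthe [19] and Forster [20], and repeated truncation as in Lemma 3.5 is used by Lyubarskii and Vershynin [21].

The function $r$ is the rank function of the generic tensor matroid, which is related to bipartite rigidity, matrix completion, and tensor codes [22, 23]. The compression in Theorem 4.1 is in the spirit of the shifting used in [22]. The subspace bound in Lemma 3.1 is familiar from the theory of generic quiver representations [24], and the passage from determinants to rank parallels Lück's approximation theorem [25].

## 6 Conclusions and Further Work

For Gaussian factors satisfying (4), independent supports, and random signs, the performance of KCS with the best bounded weights is governed by one rule. Each coefficient requires $\psi(\rho_i)$ measurements, and no set of coefficients may require more than the rank of its columns.

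Our results do not cover vanishing sampling ratios, fixed sign patterns, or non-Gaussian factors. The converse does not cover weights whose dynamic range grows with $N$. Unweighted recovery is subject to the converse, but it may fail before $\mathcal L$ reaches one. An explicit evaluation of (1) for general nonmonotone profiles also remains open.
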